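\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\W}{\mathcal W}

\begin{document}

\title{$k$ Moments Determine a Bounded Random Walk to Within $(\ln n)/k$, with Applications to Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Higher order moments are known to improve Hoeffding's inequality. We determine how much they reveal about the whole sequence of partial sums. Consider two random walks of length $n$ whose independent steps lie in an interval of length $L$ and share their first $k\ge2$ moments. We prove that the walks can be coupled so that their maximal distance exceeds $y$ with probability at most $2n\exp(-cky/L)$, where $c$ is an absolute constant. The steps need not be identically distributed, smooth or nondegenerate. The resulting error $(L/k)\ln(2n)$ is optimal for every $n$ and $k$, and is smaller by a factor of order $k$ than the bound of Koml\'os, Major, Tusn\'ady and Sakhanenko. For the final sums, the factor $2n$ can be replaced by $2$. We deduce upper and lower bounds for tail and boundary crossing probabilities, and a rule for dividing a budget of moments among the summands.
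\end{abstract}

\begin{IEEEkeywords}
Hoeffding's inequality, higher order moments, strong approximation, Gauss quadrature, tail bounds.
\end{IEEEkeywords}

\section{Introduction}

Hoeffding's inequality \cite{hoeffding} controls a sum of independent variables through their ranges and means, and it is a standard tool in information theory, signal processing and learning. Often more moments of the summands are available. Moreover, in sequential detection and queueing the event of interest involves all the partial sums. This paper finds the precision with which $k$ moments of each step determine the law of the entire path. We begin with the earlier results.

\subsection{Hoeffding's Inequality, Higher Moments and Couplings}

For a centered $X\in[a,b]$, Hoeffding's lemma gives $E e^{sX}\le \exp\{s^2(b-a)^2/8\}$. Building on a refinement by Hertz \cite{hertz}, Fan \cite{fan} used moments of order up to $k$ to obtain
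\begin{equation}\label{fan}
E e^{sX}\le \Upsilon_k\exp\Big\{\frac{s^2\Phi^2}{2k}\Big\},\qquad s>0,
\end{equation}
with explicit $\Phi\le(b-a)/2$ and $\Upsilon_k\ge 2^k-k$. The exponent gains a factor $k$, but a sum of $n$ terms pays the prefactor $\Upsilon_k^n$. Other tail bounds that use higher moments appear in \cite{bj,prw,light}. They bound the tail from above, and do not measure how far apart two walks with the same moments can be.

Two cases of the latter problem are well understood. Let all steps lie in an interval of length $L$. For a single step, $k$ common moments force a Wasserstein distance $O(L/k)$, and this order is sharp; see Kong and Valiant \cite{kv}. If the steps are coupled one at a time, however, the error grows like $\sqrt n$. For $k=2$, the theorem of Koml\'os, Major and Tusn\'ady (KMT) \cite{kmt}, in the form due to Sakhanenko \cite{sakh}, couples whole paths with error $O(L\ln 2n)$. The final sums can be coupled with exponential tails at scale $L$ \cite{rio,zaitsev}. G\"otze and Zaitsev \cite{gz} obtained small KMT constants for smooth, almost Gaussian steps, and higher moments were recently used to improve Yurinskii's coupling for sums of vectors \cite{cmu}.

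This leaves a natural question. Can $k$ moments gain the factor $k$ suggested by (\ref{fan}) for arbitrary laws, along the whole path, and without an exponential prefactor?

\subsection{Main Theorem}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We write $S_j=\sum_{i\le j}X_i$ and $T_j=\sum_{i\le j}Y_i$.

\begin{thm}\label{main}
Let $X_1,\dots,X_n$ be independent, and let $Y_1,\dots,Y_n$ be independent. Assume that $X_i,Y_i\in[a_i,b_i]$ with $a_i<b_i$, and that $EX_i^r=EY_i^r$ for $1\le r\le k_i$, where $k_i\ge2$. Put
\begin{equation}
\delta=\max_i\frac{b_i-a_i}{k_i}.
\end{equation}
(i) The two sequences can be coupled so that
\begin{equation}\label{path}
E\exp\Big\{\frac c\delta\max_{j\le n}|S_j-T_j|\Big\}\le 2n .
\end{equation}
(ii) They can also be coupled so that
\begin{equation}\label{final}
E\exp\Big\{\frac c\delta|S_n-T_n|\Big\}\le 2 .
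\end{equation}
\end{thm}

For a common length $L$ and a common order $k$, part (i) gives $E\max_j|S_j-T_j|\le C(L/k)\ln 2n$. This cannot be improved in any range of the parameters.

\begin{thm}\label{lower}
For all $n\ge1$, $k\ge2$ and $L>0$ there are two laws on $[0,L]$ with the same first $k$ moments such that every coupling of the corresponding i.i.d.\ sequences satisfies
\begin{equation}
P\Big(\max_{j\le n}|S_j-T_j|\ge \frac{cL\ln 2n}{k}\Big)\ge\frac14 .
\end{equation}
\end{thm}

\textbf{Remark 1.} The case $k_i=2$ of Theorem \ref{main} follows from \cite{sakh,rio,zaitsev}, and our proof uses those results. What is new is that the range $L$ can be replaced by $L/k$, uniformly over all laws. For instance, $k=\lceil\ln^2 n\rceil$ moments determine the path to within $o(L)$, which is less than the range of one step. The condition $k_i\ge2$ is necessary: a simple random walk and the zero walk have the same means but are at distance of order $\sqrt n$.

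Section II proves the two theorems. Section III derives tail bounds, Section IV discusses the choice of the orders $k_i$, and Section V concludes.

\section{Proofs of the Main Results}

We prove both parts of Theorem \ref{main} together. For a random vector $Z\in\mathbb R^n$, let $\|Z\|$ be the infimum of all $t>0$ such that
\begin{align*}
E\exp\{\max\nolimits_j|Z_j|/t\}&\le 2n &&\text{for part (i)},\\
E\exp\{|Z_n|/t\}&\le2 &&\text{for part (ii)}.
\end{align*}
By convexity, each version is a seminorm. In both, $\|Z\|\le t$ whenever $Ee^{|Z_j|/t}\le2$ for every $j$. By Jensen's inequality, replacing the right side $2n$ or $2$ by its $p$th power, $p\ge1$, changes $\|Z\|$ by at most a factor $p$.

Let $d(Z,Z')$ be the infimum of $\|Z-Z'\|$ over all couplings. Gluing couplings gives the triangle inequality. By tightness and Fatou's lemma, the infimum is attained and $d$ is lower semicontinuous under weak convergence. We must show that $d(S,T)\le C\delta$.

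We use the following known fact. If $\eta_i$ are independent and centered, $|\eta_i|\le A$, and $B$ is a Brownian motion, then
\begin{equation}\label{known}
d\Big(\Big(\sum_{i\le j}\eta_i\Big)_j,\Big(B\Big(\sum_{i\le j}E\eta_i^2\Big)\Big)_j\Big)\le CA .
\end{equation}
For the first version of $d$, this is Sakhanenko's theorem \cite{sakh}, as stated in \cite[Theorem 1]{icm}, with $\tau=2A$. For the second, see \cite{rio} and \cite[Theorem 1]{zaitsev}.

\subsection{Four Useful Lemmas}

\begin{lem}\label{gaps}
Let $K\in L^1(\mathbb R)$ vanish outside an interval of length $k$ and be orthogonal to all polynomials of degree at most $k-3$. Let $\mathcal J$ be a family of nonoverlapping subintervals, each of length at least $y$, on each of which $K$ is a polynomial of degree at most two. Then
\begin{equation}
\sum_{J\in\mathcal J}\int_J|K|\le Ce^{-cy}\|K\|_1 .
\end{equation}
\end{lem}

\begin{IEEEproof}
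By Jackson's theorem, a $1$-Lipschitz function on the interval is within $C_0k/m$ of a polynomial of degree at most $m$, for an absolute $C_0\ge1$ and all $m\ge1$. Suppose that $H$ is supported in the interval and orthogonal to these polynomials. Its primitive $H_1$ is then supported in the interval and orthogonal to polynomials of degree at most $m-1$, and
\[
\|H_1\|_1=\sup_{|f'|\le1}\Big|\int Hf\Big|\le \frac{C_0k}{m}\|H\|_1 .
\]

Put $\beta=8C_0$ and $s=\lfloor y/(4\beta)\rfloor$. We may assume $s\ge1$ and $y\le k$, so that $k-2-s\ge k/2$. Hence the $s$th primitive $K_s$ of $K$ satisfies $\|K_s\|_1\le(2C_0)^s\|K\|_1$. Let $\phi$ be the $s$-fold convolution of the uniform density on $[-\beta/2,\beta/2]$. Then $K*\phi$ is $\beta^{-s}$ times an $s$th difference of $K_s$, so $\|K*\phi\|_1\le2^{-s}\|K\|_1$.

The kernel $\psi=2\phi-\phi*\phi$ is supported in $[-y/4,y/4]$, has integral one, and has vanishing first and second moments. Thus $K*\psi=K$ on the middle half of each $J$. The $L^1$ norm of a quadratic on $J$ is at most $C$ times its $L^1$ norm on the middle half. Since $\|K*\psi\|_1\le3\cdot2^{-s}\|K\|_1$, the lemma follows.
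\end{IEEEproof}

The next lemma turns $k$ common moments on a long interval into two common moments on a random interval. Long random intervals carry an exponentially small share of the variance.

\begin{lem}\label{local}
Let $F,G$ be finitely supported laws on an interval of length $k$, with the same first $k\ge2$ moments. There are finitely valued random variables $X\sim F$, $Y\sim G$, $\omega$ and $M$ with the following properties. The label $\omega$ determines an interval $W$, of length $\ell$, that contains $X$ and $Y$, and
\begin{gather}
E[X|\omega,M]=E[Y|\omega,M]=M,\label{m1}\\
E[(X-M)^2|\omega]=E[(Y-M)^2|\omega]=:\sigma^2 .\label{m2}
\end{gather}
Moreover, for absolute constants $c_0,A_0>0$ and all $A\ge A_0$,
\begin{equation}\label{rare}
E[\sigma^2e^{c_0\ell};\ell>A]\le Ce^{-c_0A}\,E[\Var(X|\omega);\ell\le A].
\end{equation}
\end{lem}

\begin{IEEEproof}
We regard a divided difference $[x_0,\dots,x_m]$, with $x_0<\dots<x_m$, as a signed measure. Its weight at $x_i$ has sign $(-1)^{m-i}$. A sum of signed measures has \emph{no cancellation} if no point receives weights of both signs.

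If $F-G\ne0$, its weights change sign at least $k+1$ times, since otherwise a polynomial of degree at most $k$ would share their signs. Choose $k+2$ atoms with alternating signs. Subtract the largest multiple of their divided difference that has these signs and reverses no sign. This removes an atom and preserves orthogonality to polynomials of degree at most $k$. By induction, $F-G$ is a sum without cancellation of measures $\nu$, each a multiple of some $[x_0,\dots,x_{k+1}]$.

The recursion for divided differences gives
\begin{equation}\label{windows}
\nu=\pm\sum_{j=0}^{k-2}(-1)^j\gamma_j[x_j,\dots,x_{j+3}],\qquad\gamma_j>0.
\end{equation}
With $\ell_j=x_{j+3}-x_j$, one more step gives
\begin{multline}\label{split}
\ell_j[x_j,\dots,x_{j+3}]\\
=[x_{j+1},x_{j+2},x_{j+3}]-[x_j,x_{j+1},x_{j+2}].
\end{multline}
The sign rule shows that neither identity has cancellation.

We have now written $F-G$ as a sum of multiples of second divided differences. The positive and negative parts of such a term have equal mass, and both have the middle node as barycenter. Select the term with probability equal to this mass, and draw $X$ and $Y$ from its normalized positive and negative parts. Let $M$ be the middle node, $\omega=(\nu,j)$ and $W=[x_j,x_{j+3}]$. With the remaining probability, draw $X=Y=M$ from the common part $F\wedge G$, and let $\omega$ and $W$ be this single point.

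The marginals are $F$ and $G$, and (\ref{m1}) holds. The second divided difference of $(x-M)^2$ equals one. Hence (\ref{split}) gives (\ref{m2}), with
\begin{equation}\label{gamma}
E[\sigma^2\ell;\ \omega=(\nu,j)]=\gamma_j .
\end{equation}

It remains to prove (\ref{rare}). Fix $\nu$. By Peano's formula, $\nu f=\int f'''K$, where $K$ is supported in $[x_0,x_{k+1}]$ and is quadratic between consecutive nodes. It is orthogonal to polynomials of degree at most $k-3$. The Peano kernel of a third divided difference is nonnegative with integral $1/6$, so $\|K\|_1\le\sum_j\gamma_j/6$.

We recover $\gamma_j$ from $K$ by the method of de Boor \cite{deboor}. Let $J_j$ be the longest of the three gaps in $[x_j,x_{j+3}]$. Take a smooth $\chi$ that equals $0$ to the left of $J_j$ and $1$ to the right, with $|\chi^{(r)}|\le C\ell_j^{-r}$ for $r\le3$. Put
\[
f(x)=(x-x_{j+1})(x-x_{j+2})\chi(x).
\]
This function vanishes at the nodes of index at most $j+2$, and agrees with a quadratic at those of index at least $j+1$. So only the $j$th term of (\ref{windows}) contributes to $\nu f$, and $|\nu f|=\gamma_j/\ell_j$. Also, $f'''$ is supported in $J_j$ and bounded by $C/\ell_j$. Therefore $\gamma_j\le C\int_{J_j}|K|$.

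Each gap serves at most three indices $j$, and $|J_j|\ge\ell_j/3$. Lemma \ref{gaps} now gives $\sum_{\ell_j\ge y}\gamma_j\le Ce^{-cy}\sum_j\gamma_j$. Integrating in $y$, summing over $\nu$ and using (\ref{gamma}), we obtain $E[\sigma^2\ell e^{2c_0\ell}]\le CE[\sigma^2\ell]$ for an absolute $c_0>0$. Consequently
\[
E[\sigma^2\ell e^{c_0\ell};\ell>A]\le Ce^{-c_0A}E[\sigma^2\ell].
\]
Once $Ce^{-c_0A}\le1/2$, this implies $E[\sigma^2\ell]\le2AE[\sigma^2;\ell\le A]$. Substitute this on the right, divide by $A$, and use $\sigma^2\le\Var(X|\omega)$.
\end{IEEEproof}

We shall move variance between summands by storing it in the clock of a Brownian motion. Let $(x_i,u_i)$ be independent, finitely valued pairs, called \emph{steps}. Let $B$ be an independent two-sided Brownian motion, and put
\[
\W(x,u)_j=\sum_{i\le j}x_i+B(U_j),\qquad U_j=\sum_{i\le j}u_i .
\]
A positive $u_i$ deposits variance, and a negative $u_i$ withdraws it. For fixed $A\ge2$, call $u$ \emph{admissible} if $|u_i|\le A^2$ and $Eu_i^-\le\frac12Eu_i^+$ for all $i$.

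\begin{lem}\label{clock}
(i) Let $(x_i,u_i,w_i)$ be independent finitely valued triples, with $u$ admissible and $w_i\ge0$. Let $V_j=\sum_{i\le j}w_i$, and let $B'$ be a further independent Brownian motion. Then
\[
d\big(\W(x,u+w),\ \W(x,u)+(B'(V_j))_j\big)\le CA .
\]
(ii) Let $(\lambda_i,x_i,u_i,x_i',u_i')$ be independent finitely valued tuples, with $u$ and $u'$ admissible. Assume that, given $\lambda_i$, the values $u_i,u_i'$ are constant, each of $x_i,x_i'$ lies in an interval of length $A$, their means agree, and
\[
\Var(x_i|\lambda_i)+u_i=\Var(x_i'|\lambda_i)+u_i' .
\]
Then $d(\W(x,u),\W(x',u'))\le CA$.
\end{lem}

\begin{IEEEproof}
(i) Let $\theta=1/(3A^2)$. Admissibility gives
\[
Ee^{-\theta u_i}\le1-\theta Eu_i+\theta^2A^2E|u_i|\le1 .
\]
Put $U_j^*=\max_{0\le i\le j}U_i$. The maximal inequality for nonnegative supermartingales, applied backwards from $j$, gives $P(U_j^*-U_j\ge y)\le e^{-\theta y}$. Hence a conditionally centered Gaussian $\Gamma$ of variance $U_j^*-U_j$ satisfies
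\[
Ee^{\sqrt\theta|\Gamma|}\le2Ee^{\theta(U_j^*-U_j)/2}\le4 .
\]
So we may replace $U_j$ by $U_j^*$ in both processes at a cost $CA$. The sequences $U^*$ and $V$ are nondecreasing. Given the triples, $(B(U^*_j+V_j))_j$ and $(B(U_j^*)+B'(V_j))_j$ therefore have the same law.

(ii) Let $m_i$ and $w_i$ be the conditional mean and variance of $x_i$. Apply (\ref{known}) conditionally on the labels, and then apply (i). This gives $d(\W(x,u),\W(m,u+w))\le CA$. The steps $(x_i',u_i')$ lead to the same process $\W(m,u+w)$.
\end{IEEEproof}

The last lemma is a KMT bound with a small constant, of the kind studied in \cite{gz}. We give a direct proof. It combines the dyadic blocks of \cite{kmt} with Moser's method \cite{moser} of transporting one density to another along a flow.

\begin{lem}\label{flow}
Let $\xi_i,\zeta_i,g_i$, $i\le N$, be independent. Assume that $g_i$ is standard normal, and that $\xi_i,\zeta_i$ are centered, have equal variances and are bounded in absolute value by $\epsilon\le1$. Then $(\xi_i+g_i)_i$ and $(\zeta_i+g_i)_i$ can be coupled so that the differences $\Delta_j$ of their partial sums satisfy
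\[
Ee^{c\max_j|\Delta_j|/\epsilon^3}\le2N,\qquad Ee^{c|\Delta_N|/\epsilon^3}\le2 .
\]
\end{lem}

\begin{IEEEproof}
\emph{(a) One coordinate.} We drop the index $i$. For $0\le\theta\le\pi/2$, let $\eta=\xi\cos\theta+\zeta\sin\theta$ and $\dot\eta=\partial_\theta\eta$. Then $|\eta|,|\dot\eta|\le2\epsilon$ and $E\dot\eta=E\eta\dot\eta=0$. The density of $\eta+g$ is $p(x)=E\varphi(x-\eta)$, where $\varphi$ is the normal density. We have
\[
\partial_\theta p=H''',\qquad H(x)=-E[\dot\eta\,\Psi(x-\eta)],\qquad\Psi''=\varphi,
\]
and $H$ does not depend on the choice of $\Psi$. We claim that
\begin{equation}\label{H}
|H^{(r)}(x)|\le C\epsilon^3(1+|x|)^rp(x),\qquad r=0,1,2 .
\end{equation}

For $|x|\le4/\epsilon$, expand $\Psi^{(r)}(x-\eta)$ to first order in $\eta$. The constant and linear terms contribute nothing, so
\[
|H^{(r)}(x)|\le4\epsilon^3\sup_{|y-x|\le2\epsilon}|\varphi^{(r)}(y)|.
\]
On this interval $\varphi$ varies by a bounded factor, and (\ref{H}) follows. For $x>4/\epsilon$, choose $\Psi$ vanishing at $+\infty$. Then $|\Psi^{(r)}(y)|\le y^{r-2}\varphi(y)$ for $y>0$, and $x-\eta\ge x/2$. Hence $|H^{(r)}(x)|\le8\epsilon x^{r-2}p(x)\le\epsilon^3x^rp(x)$. The case $x<-4/\epsilon$ is symmetric.

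Put $\kappa=H/p$ and $s=p'/p$. We have
\begin{align*}
s(x)&=-x+E[\eta\,|\,\eta+g=x],\\
s'(x)&=-1+\Var(\eta\,|\,\eta+g=x).
\end{align*}
Together with (\ref{H}), this gives, for $r=0,1,2$,
\begin{equation}\label{kappa}
|s+x|\le2,\quad|s'|\le3,\quad|\kappa^{(r)}|\le C\epsilon^3(1+|x|)^r .
\end{equation}

\emph{(b) A velocity field.} The joint density $\mathbf p=\prod_ip_i(x_i)$ satisfies $\partial_\theta\mathbf p=\sum_i\partial_i^3(\kappa_i\mathbf p)$. Split $\{1,\dots,N\}$ into two intervals whose sizes differ by at most one, and continue down to singletons. Each block $I$ other than the root has between $1/3$ and $2/3$ of the size of its parent $\hat I$.

Let $e_I=\mathbf 1_I/|I|$, and let $D_I$ be the derivative in the direction $e_I$. For the root, all terms indexed by $\hat I$ are zero. Then $\partial_i^3=\sum_{I\ni i}(D_I^3-D_{\hat I}^3)$. Factoring each difference of cubes yields
\begin{equation}\label{cont}
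\partial_\theta\mathbf p+\operatorname{div}(\mathbf p\,\mathbf b)=0,\qquad
\mathbf b=-\sum_Iw_I(e_I-e_{\hat I}),
\end{equation}
where $\kappa_I=\sum_{i\in I}\kappa_i(x_i)$ and
\[
w_I=\mathbf p^{-1}(D_I^2+D_ID_{\hat I}+D_{\hat I}^2)(\kappa_I\mathbf p).
\]

Put $q_I=|I|^{-1}\sum_{i\in I}x_i^2$, $\bar s_I=|I|^{-1}\sum_{i\in I}s_i(x_i)$ and $z_I=|I|^{1/2}\bar s_I$. For $J,J'\in\{I,\hat I\}$,
\begin{multline*}
\mathbf p^{-1}D_JD_{J'}(\kappa_I\mathbf p)=D_JD_{J'}\kappa_I+\bar s_JD_{J'}\kappa_I\\
+\bar s_{J'}D_J\kappa_I+\kappa_I(D_J\bar s_{J'}+\bar s_J\bar s_{J'}).
\end{multline*}
By (\ref{kappa}), the first and second derivatives of $\kappa_I$ that appear here are bounded by $C\epsilon^3(1+q_I)^{1/2}$ and $C\epsilon^3(1+q_I)$. Also $|\kappa_I|\le C\epsilon^3|I|$ and $|D_J\bar s_{J'}|\le3/|I|$. Therefore
\begin{equation}\label{w}
|w_I|\le C\epsilon^3(1+q_I+z_I^2+z_{\hat I}^2).
\end{equation}

\emph{(c) Exponential moments.} Under $\mathbf p$, every block satisfies
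\begin{equation}\label{qz}
E\exp\{c(q_I+z_I^2)\}\le2 .
\end{equation}
For $q_I$, use Jensen's inequality. For $z_I$, note that the variables $s_i(\eta_i+g_i)+g_i$ are independent, centered and bounded by $4$, and use Hoeffding's inequality.

Let $\mathbf b_{\le j}$ be the sum of the first $j$ coordinates of $\mathbf b$. Let $\{j\}=I_0\subset\dots\subset I_m$ be the blocks containing $j$, so that $m\le C\ln2N$. Put $J_0=I_0$ and $J_h=I_h\setminus I_{h-1}$. The first $j$ coordinates of $e_I-e_{\hat I}$ have a sum in $[-1,1]$, and this sum vanishes unless $I$ is one of the $I_h$ or $J_h$.

Now $q_{I_h}=\sum_{t\le h}\pi_{th}q_{J_t}$ and $z_{I_h}=\sum_{t\le h}\pi_{th}^{1/2}z_{J_t}$, where $\pi_{th}=|J_t|/|I_h|\le(2/3)^{h-t}$. So (\ref{w}) and the Cauchy--Schwarz inequality give
\[
|\mathbf b_{\le j}|\le C\epsilon^3\sum_{h=0}^m(1+q_{J_h}+z_{J_h}^2).
\]
The blocks $J_h$ are disjoint, so these terms are independent. Using (\ref{qz}) and summing over $j$, we get
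\[
E\exp\{c\max\nolimits_j|\mathbf b_{\le j}|/\epsilon^3\}\le(2N)^C.
\]
Only the root contributes to $\mathbf b_{\le N}$, so $E\exp\{c|\mathbf b_{\le N}|/\epsilon^3\}\le C$. Both bounds are uniform in $\theta$.

The field $\mathbf b$ is smooth in $(\theta,x)$, and $\iint|\mathbf b|\,\mathbf p\,dx\,d\theta<\infty$. Under these conditions, (\ref{cont}) implies that the solution of $\dot x=\mathbf b(\theta,x)$, started from the initial density, exists almost surely on $[0,\pi/2]$ and has density $\mathbf p$ at each $\theta$ \cite[Proposition 8.1.8]{ags}. We take $(x(0),x(\pi/2))$ as the coupling. Then $|\Delta_j|\le\int_0^{\pi/2}|\mathbf b_{\le j}|\,d\theta$. Jensen's inequality in $\theta$, followed by a decrease of $c$, finishes the proof.
\end{IEEEproof}

\subsection{An Observation on Long Intervals}

If the interval $W$ in Lemma \ref{local} always had bounded length, we could condition on the labels and apply (\ref{known}). But $W$ can be long, and on a long path this happens many times. Applying (\ref{known}) to those summands would lose the factor $k$.

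Inequality (\ref{rare}) shows that the short intervals supply far more variance than the long ones need. We convert this variance into a Brownian motion. Part of it is spent on making the two walks take identical steps, except on rare occasions. Another part smooths the remaining steps, so that Lemma \ref{flow} applies. Steps of size $r$ then contribute $O(r^{-2})$ to the distance, apart from a delay term controlled by a queue.

\subsection{Proof of Theorem \ref{main}}

\begin{IEEEproof}
Rescale so that $\delta=1$. A law on a compact interval is either finitely supported or the weak limit of its Gauss quadratures, which eventually share any given number of its moments. By lower semicontinuity, we may therefore assume that all laws are finitely supported.

Let $s_r=r^6(r+1)$. Fix an absolute $\epsilon_0\in(0,1/112]$ so small that the numbers $\rho_r=50\epsilon_0s_re^{-c_0(r-5)}$ satisfy
\begin{equation}\label{rho}
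\sum_{r\ge1}4e\rho_re^{c_0r/2}\le\frac12 .
\end{equation}
Apply Lemma \ref{local} independently to each pair of summands. Fix an absolute $A\ge\max\{2,A_0\}$ so large that
\begin{equation}\label{budget}
E[\sigma_i^2e^{c_0\ell_i};\ell_i>A]\le\epsilon_0v_i,
\end{equation}
where $v_i=E[\Var(X_i|\omega_i);\ell_i\le A]\le A^2/4$.

We start from $S=\W(X,0)$ and modify the steps twice. The same construction is applied to $T=\W(Y,0)$. In Steps 1 and 2 we omit the index $i$.

\emph{Step 1: Making most steps identical.} Put
\[
\alpha=E[(X-M)^2+(Y-M)^2\,|\,\omega,M],
\]
so that $E[\alpha|\omega]=2\sigma^2$. There are three cases.

(a) If $\ell\le A$, use the label $\omega$ and replace the step $(X,0)$ by $(E[X|\omega],\Var(X|\omega))$. By (\ref{m1}) and (\ref{m2}), the new step is the same for $X$ and $Y$.

(b) If $\ell>A$, $\alpha\le1/5$ and $|X-M|\le1$, use a label that records $(\omega,M)$ and the fact that this case occurred. Given $(\omega,M)$, we have $P(|X-M|>1)\le\alpha$ and
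\begin{multline*}
|E[X-M;|X-M|\le1]|\\=|E[X-M;|X-M|>1]|\le\alpha .
\end{multline*}
So, given the label, $X-M$ has a mean $\mu_1$ and a second moment $\mu_2$ with $|\mu_1|,\mu_2\le2\alpha$. Replace the step by $(M+\eta,-2\alpha)$, where $\eta\in\{-1,0,1\}$ and
\[
P(\eta=\pm1)=(\mu_2+2\alpha\pm\mu_1)/2 .
\]
These numbers are nonnegative, and their sum is at most $4\alpha$. The conditional mean is unchanged, and the conditional variance grows by $2\alpha$.

(c) Otherwise, use the label $(\omega,M,X)$ and leave the step unchanged.

Given $(\omega,M)$ with $\ell>A$, the new step equals $(M,-2\alpha)$ with probability at least $1-5\alpha$. Using extra randomness, choose an event $\mathcal E\subset\{\ell>A\}$ such that, on $\{\ell>A\}$,
\[
P(\mathcal E\,|\,\omega,M)=\min\{1,5\alpha\}
\]
and the step equals $(M,-2\alpha)$ outside $\mathcal E$.

\emph{Step 2: Making the clocks identical.} On $\mathcal E$, the current step $(x,u)$ has $-2/5\le u\le0$. Replace it by $(x\pm\sqrt{1+u},-1)$, with an independent fair sign. Outside $\mathcal E$, change nothing. Here the label is $(\omega,M,x,u,\mathbf 1_{\mathcal E})$.

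After either modification, $Eu^+=v$ and, by (\ref{budget}),
\begin{equation}\label{neg}
Eu^-\le7E[\alpha;\ell>A]\le14\epsilon_0v\le v/8 .
\end{equation}
All clocks are thus admissible. By Lemma \ref{clock}(ii), each modification costs at most $C$ in the distance $d$.

Define a final label $\lambda$ to be $(\omega,M)$ outside $\mathcal E$ and $(\omega,*)$ on $\mathcal E$. It has the same law in the constructions for $X$ and $Y$, and $u$ is the same function of $\lambda$ in both. Outside $\mathcal E$, so is $x$. The quantities $E[x|\omega]$ and $E[x^2+u|\omega]$ initially agree for $X$ and $Y$, and both modifications preserve them. Subtracting the common contribution from outside $\mathcal E$, we see that the two values of $x$ have the same mean and variance given $\lambda=(\omega,*)$. Both lie within distance $2$ of $W$.

The final steps therefore have the form $(m+\xi,u)$ and $(m+\zeta,u)$, where $m$ and $u$ are functions of $\lambda$. Given $\lambda$, the variables $\xi,\zeta$ are centered, have equal variances, and are bounded in absolute value by $R=\lceil\ell+4\rceil\mathbf 1_{\mathcal E}$. Either $R=0$ or $R>A$, and (\ref{budget}) gives
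\begin{equation}\label{R}
P(R=r)\le10\epsilon_0e^{-c_0(r-5)}v,\qquad r\ge1 .
\end{equation}

\emph{Step 3: A deterministic clock.} By (\ref{neg}), $E(u_i-v_i/4)^-\le3v_i/8$, while $E(u_i-v_i/4)^+\ge3v_i/4$. So $u-v/4$ is admissible. Put $t_j=\sum_{i\le j}v_i/4$ and
\[
\Xi_j=\sum_{i\le j}\xi_i+B'(t_j),\qquad \Xi_j'=\sum_{i\le j}\zeta_i+B''(t_j),
\]
with further Brownian motions $B',B''$. By Lemma \ref{clock}(i), $S$ is within distance $C$ of $\W(m,u-v/4)+\Xi$, and $T$ is within distance $C$ of $\W(m,u-v/4)+\Xi'$. Given the labels, the first term is independent of the second and can be taken common to both walks. It suffices to couple $\Xi$ and $\Xi'$ conditionally on the labels so that, unconditionally, $\|\Xi-\Xi'\|\le C$.

\emph{Step 4: Smoothing the exceptional steps.} Write $B'=\sum_{r\ge1}B'_r$, where the $B'_r$ are independent Brownian motions of variance $1/(r(r+1))$ per unit time. Decompose $B''$ in the same way. We treat the different values of $r$ independently.

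Divide time into slots $[hs_r,(h+1)s_r]$, $h\ge0$. Take the indices $i$ with $R_i=r$ in increasing order. Give each the first unused slot that begins at or after $t_i$. Let $\mathcal I_r$ consist of those indices whose slot ends by time $t_n$. For $i\in\mathcal I_r$, let $\Gamma_i$ and $\Gamma_i'$ be the increments of $B'_r$ and $B''_r$ over its slot. They have variance $r^5$.

Couple $(\xi_i+\Gamma_i)_{i\in\mathcal I_r}$ with $(\zeta_i+\Gamma'_i)_{i\in\mathcal I_r}$ by Lemma \ref{flow}, rescaled by $r^{5/2}$, with $\epsilon=r^{-3/2}$. Recover the individual summands on each side from their conditional laws. Let $B_r'$ and $B_r''$ have the same bridges inside these slots and the same increments outside them. Sample the remaining $\xi_i,\zeta_i$ independently.

For $i\in\bigcup_r\mathcal I_r$, let $f_i(t)$ be the fraction of its slot that precedes $t$. For other indices, let $f_i=0$. Then
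\begin{equation}\label{diff}
\begin{split}
\Xi_j-\Xi_j'={}&\sum_r\sum_{i\in\mathcal I_r}(\xi_i+\Gamma_i-\zeta_i-\Gamma_i')f_i(t_j)\\
&+\sum_i(\xi_i-\zeta_i)\big(\mathbf 1_{\{i\le j\}}-f_i(t_j)\big).
\end{split}
\end{equation}
The slots are disjoint and ordered. So the $r$th term of the first sum is a convex combination of two consecutive partial sums in Lemma \ref{flow}, and for $j=n$ it is the full sum. Its seminorm is at most $Cr^{5/2}\epsilon^3=Cr^{-2}$, which is summable in $r$.

\emph{Step 5: The queue.} Fix $j$. Let $Q_r$ count the indices $i\le j$ with $R_i=r$ whose slot ends after $t_j$. The second sum in (\ref{diff}) is at most $2\sum_rrQ_r$ in absolute value.

Suppose that $Q_r\ge q\ge1$. Let $h\ge0$ be the number of consecutive used slots immediately before the slot that begins at $\lfloor t_j/s_r\rfloor s_r$. The slot before these $h$ slots, if there is one, is unused. Hence at least $q+h$ indices have $R_i=r$ and
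\[
t_j-(h+2)s_r\le t_i\le t_j .
\]
The sum of $v_i$ over all indices in this time interval is at most $4(h+2)s_r+A^2/4\le5(h+2)s_r$, because $r>A$. By (\ref{R}), the corresponding sum of $P(R_i=r)$ is at most $(h+2)\rho_r$.

The sets of indices obtained for different $r$ are disjoint, and the $R_i$ are independent. A union bound over these sets gives
\begin{align*}
P(Q_r\ge q_r\text{ for all }r)
&\le\prod_{r:q_r\ge1}\sum_{h\ge0}\frac{((h+2)\rho_r)^{q_r+h}}{(q_r+h)!}\\
&\le\prod_r(4e\rho_r)^{q_r}.
\end{align*}
Here we used $h+2\le2(q_r+h)$, $N!\ge(N/e)^N$ and $2e\rho_r\le1/2$. By (\ref{rho}),
\[
E\exp\Big\{\frac{c_0}2\sum_rrQ_r\Big\}\le\prod_r\big(1-4e\rho_re^{c_0r/2}\big)^{-1}\le2 .
\]
This holds for every $j$, so the second sum in (\ref{diff}) has seminorm at most $4/c_0$. Hence $d(S,T)\le C$ for both versions of $d$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{lower}}

\begin{IEEEproof}
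Let $0<h\le1/2$ and let $m\ge1$ be an integer. Let $y_0,\dots,y_m$ be the extreme points of the Chebyshev polynomial $\mathsf T_m$, transferred to $[h^2,1]$. Lagrange interpolation gives $f(0)=\sum_jw_jf(y_j)$ for all polynomials $f$ of degree at most $m$. The weights alternate in sign, so
\[
\sum_j|w_j|=\mathsf T_m\Big(\frac{1+h^2}{1-h^2}\Big)\le\Big(\frac{1+h}{1-h}\Big)^m\le9^{hm}.
\]
Consider the signed measure with weight $1$ at $0$ and weight $-w_j$ at $y_j$. Its normalized positive and negative parts are the laws of variables $U,V\in[0,1]$ that have the same first $m$ moments and satisfy
\begin{equation}\label{UV}
P(U=0)\ge9^{-hm},\qquad V\ge h^2 .
\end{equation}

(a) Suppose $n<9^k$. Take $m=\lfloor k/2\rfloor$ and, with fair signs,
\[
X=\tfrac L2(1\pm\sqrt U),\qquad Y=\tfrac L2(1\pm\sqrt V).
\]
These variables share $2m+1\ge k$ moments, and
\begin{equation}\label{pair}
P(X=L/2)\ge3^{-hk},\qquad|Y-L/2|\ge hL/2 .
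\end{equation}
Choose $h=\min\{1/2,k^{-1}\log_3(3n)\}$, which is at least $ck^{-1}\ln2n$. With probability at least $1-e^{-1/3}>1/4$, some $X_i$ equals $L/2$. Then $|X_i-Y_i|\ge hL/2$, and so $\max_j|S_j-T_j|\ge hL/4$.

(b) Suppose $n\ge9^k$. We use long runs, as in the Erd\H{o}s--R\'enyi law \cite{er}. Take $m=k$, $h=1/2$, $X=LU$ and $Y=LV$. Let $b=\lfloor k^{-1}\log_9n\rfloor\ge1$. There are at least $\sqrt n$ disjoint blocks of $b$ consecutive indices. On each, all $X_i$ vanish with probability at least $3^{-kb}\ge n^{-1/2}$. So this happens on some block with probability at least $1-e^{-1}$. Since every $Y_i$ is at least $L/4$, we then have $\max_j|S_j-T_j|\ge bL/8\ge c(L/k)\ln2n$.
\end{IEEEproof}

\textbf{Remark 2.} The exponential form of (\ref{final}) is also sharp. For the laws in (b), any $n$ and $y=nL/4$, every coupling has $P(|S_n-T_n|\ge y)\ge3^{-kn}=81^{-y/\delta}$.

\section{Applications to Tail Bounds}

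Suppose that only the intervals and the first $k_i$ moments of the $X_i$ are known. Choose any $Y_i$ with these data. If $k_i=2m-1$, one may take the Gauss quadrature law, which has at most $m$ atoms and is computed from the moments. The walk $T$ then approximates every walk consistent with the data.

\begin{cor}\label{tails}
Under the assumptions of Theorem \ref{main}, for all real $x$ and all $y\ge0$,
\begin{equation}\label{tail}
P(S_n\ge x+y)\le P(T_n\ge x)+2e^{-cy/\delta}.
\end{equation}
If $f:\mathbb R^n\to\mathbb R$ is $1$-Lipschitz for the maximum norm, then
\begin{equation}\label{functional}
P(f(S)\ge x+y)\le P(f(T)\ge x)+2ne^{-cy/\delta}.
\end{equation}
Both inequalities also hold with $S$ and $T$ interchanged.
\end{cor}

\begin{IEEEproof}
Apply Markov's inequality to (\ref{final}) and (\ref{path}).
\end{IEEEproof}

The choice $f(z)=\max_j(z_j-g_j)$ covers the crossing of an arbitrary boundary $(g_j)$. The choice $f(z)=\frac12\max_{0\le i\le j\le n}(z_j-z_i)$, with $z_0=0$, covers the CUSUM statistic and the largest backlog of a queue.

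\textbf{Remark 3.} Since $T$ is itself consistent with the data, its probabilities are lower bounds for the worst case. If $P(f(T)\ge x)=p$, then (\ref{functional}) bounds the worst case by $(1+\epsilon)p$ after a shift of $C\delta\ln(2n/(\epsilon p))$ in the threshold. With $k$ of order $\ln(2n/(\epsilon p))$, this shift is at most the range of one summand.

The horizon need not be fixed in advance.

\begin{cor}
Let two infinite sequences satisfy the assumptions of Theorem \ref{main}, with $\delta=\sup_i(b_i-a_i)/k_i<\infty$. They can be coupled so that, for all $y\ge0$,
\begin{equation}
P\big(\exists j\ge1:\ |S_j-T_j|\ge C\delta(\ln2j+y)\big)\le e^{-y}.
\end{equation}
\end{cor}

\begin{IEEEproof}
Let $n_h=2^{2^h}$ for $h\ge0$, and $n_{-1}=0$. Use (\ref{path}) independently on the blocks $(n_{h-1},n_h]$. Then $Z_h=(c/\delta)\max_{j\le n_h}|S_j-T_j|$ satisfies $Ee^{Z_h}\le\prod_{t=0}^h2n_t\le n_h^4$. Thus $P(Z_h\ge5\ln n_h+y)\le e^{-y}/n_h$. Sum over $h$, and note that every $j$ satisfies $j\le n_h\le(2j)^2$ for some $h$.
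\end{IEEEproof}

\emph{Example 1.} Let $S^{(m)}$ be the walk whose steps follow the $m$-point Gauss quadrature of the standard normal law, $m\ge2$. Its steps lie in $[-2\sqrt m,2\sqrt m]$ and have $2m-1$ normal moments. Theorem \ref{main} gives $d(S^{(m)},S^{(2m)})\le C/\sqrt m$. Summing over $m,2m,4m,\dots$ and passing to the limit, we obtain a coupling with Brownian motion for which
\[
E\exp\Big\{c\sqrt m\,\max_{j\le n}|S^{(m)}_j-B(j)|\Big\}\le2n .
\]

\section{Selection of the Orders $k_i$}

Fan \cite{fan} asked how to choose the orders when the summands have different ranges. By optimizing a relaxation of his bound, he found that for symmetric intervals $k_i$ should be proportional to the length $L_i=b_i-a_i$. We show that the same rule is optimal, up to a constant factor, when the total number of known moments is limited.

Fix the intervals. Let $\Lambda(k_1,\dots,k_n)$ be the least $t$ such that any two sequences as in Theorem \ref{main} can be coupled with $E\exp\{|S_n-T_n|/t\}\le2$. It measures the uncertainty that the moments leave in the worst case.

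\textbf{Problem 1.} Given $K\ge4n$, minimize $\Lambda$ over integers $k_i\ge2$ with $\sum_ik_i\le K$.

\begin{cor}
We have $c\delta\le\Lambda\le C\delta$. The minimum in Problem 1 is of order $\sum_iL_i/K$, and this order is attained by
\begin{equation}\label{rule}
k_i=2+\Big\lfloor\frac{KL_i}{2\sum_jL_j}\Big\rfloor .
\end{equation}
\end{cor}

\begin{IEEEproof}
The upper bound on $\Lambda$ is (\ref{final}). For the lower bound, take $i$ with $L_i/k_i=\delta$. Use a translate of the pair (\ref{pair}) with $h=1/k_i$ for this summand, and make the others constant. Every coupling then has $P(|S_n-T_n|\ge\delta/2)\ge1/3$, so $\Lambda\ge\delta/(2\ln6)$.

Any feasible choice has $\sum_iL_i\le\delta K$. The choice (\ref{rule}) has $\sum_ik_i\le2n+K/2\le K$ and $\delta\le2\sum_iL_i/K$.
\end{IEEEproof}

\emph{Example 2.} Let $L_1=n$ and $L_2=\dots=L_n=1$, and take $K=4n$. Equal orders give $\delta\ge n/4$, whereas (\ref{rule}) gives $\delta\le1$.

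\section{Conclusion}

The first $k$ moments of independent steps of range $L$ determine a walk of length $n$ to within $(L/k)\ln2n$, and this order is optimal for all $n\ge1$ and $k\ge2$. The error has exponential tails with rate proportional to $k/L$, and no prefactor grows exponentially with $n$ or $k$. Our constants are absolute but are not computed. Numerically useful values, and a version for random vectors, are left for future work.

\end{document}
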